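\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}
\title{Sufficiency under Covariate Shift: How Many Targets?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sufficiency under Covariate Shift}
\institute{}
\maketitle

\begin{abstract}
A reduced set of covariates is known to be sufficient if and only if it preserves
covariate shift for all absolutely continuous target distributions. We study how many
targets this criterion needs. For binary labels and atomless covariate distributions, we
characterise the finite families of targets that can replace the set of all targets.
For any number of classes, even infinitely many, we construct two targets such that
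preserving covariate shift for both is equivalent to sufficiency outside a fixed event
of arbitrarily small probability. The number two is optimal: With three or more classes,
under a density condition, every single target is compatible with a reduction that alters
the posterior probabilities almost surely. The construction rests on a variant of
Nikodym sets that is totally ordered by half-spaces.
\end{abstract}

\section{Introduction}

Covariate shift is the assumption that a source (training) distribution and a target
(test) distribution share their posterior class probabilities. It allows the class priors
of the target to be estimated by averaging the source posterior. The assumption refers to
a particular set of covariates, and it can fail once they are compressed.
Tasche \cite[Theorem~1]{Tasche2022} proved that a compression preserves covariate shift
for \emph{all} absolutely continuous targets if and only if it is sufficient, i.e.\
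leaves the source posterior unchanged. He also remarked that his theorem does not
exclude that an insufficient compression preserves covariate shift for specific targets.

Two lines of research bear on this gap. For a fixed target and a fixed compression,
preservation amounts to the vanishing of a conditional covariance between the importance
weight and the posterior (Tasche \cite{Tasche2023}; for closely related formulae see
D'Amour and Franks \cite{DAmour}, Clivio et al.~\cite{Clivio} and Pournaderi
\cite{Pournaderi}). For families of targets, preservation is a form of `multicalibration'
(H\'ebert-Johnson et al.~\cite{Hebert}) with respect to the importance weights, see Wu et
al.~\cite{Wu}. Globus-Harris et al.~\cite{Globus} showed for scalar predictors with
countable range that multicalibration implies Bayes optimality precisely under a weak
learning condition on the sub-populations.

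We ask how many targets, and which ones, force sufficiency upon arbitrary compressions.
An elementary argument (Example~\ref{ex:d} below) shows that $d$ targets are enough for
$d+1$ classes, and a count of dimensions suggests that nothing comparable can be achieved
with fewer. This turns out to be misleading. We prove the following:
\begin{itemize}
\item For two classes and atomless covariate distributions, finitely many targets force
sufficiency if and only if their importance weights separate, by convex sets, the two
decision regions of every cost-sensitive Bayes classifier. A single target does so if and
only if the posterior is a monotone function of its weight (Theorem~\ref{th:binary}).
\item For every source distribution and every number of classes, there are \emph{two}
targets for which preservation of covariate shift is equivalent to sufficiency on a fixed
event of probability at least $1-\varepsilon$ (Theorem~\ref{th:main}~(i)).
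\item Two cannot be replaced by one. If there are at least three classes and the posterior
has a density which is positive exactly on an open set, then every single target admits a
compression that preserves covariate shift and is \emph{nowhere} sufficient
(Theorem~\ref{th:main}~(ii)).
\item The count of dimensions is correct if sufficiency is to be forced everywhere and with
a linear error bound (Proposition~\ref{pr:stable}).
\end{itemize}
No regularity is assumed of the compressions or, in the negative results, of the targets.

Section~\ref{se:Setting} fixes the setting and collects the tools. Binary labels are
treated in Section~\ref{se:Binary}. Section~\ref{se:Main} leads up to the main result,
Theorem~\ref{th:main}, whose scope and relation to earlier work are the subject of
Section~\ref{se:Discuss}. Section~\ref{se:Conc} sums up and states an open question.

\section{Assumptions and Notation}
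\label{se:Setting}

We use the population-level framework of \cite{Tasche2022}, with a family of label events
in place of a single one.

\subsection{Setting for an Arbitrary Number of Classes}

\begin{assumption}\label{as:setting}
$(\Omega,\mathcal{A},P)$ is a probability space, $\cH$ is a sub-$\sigma$-algebra of
$\mathcal{A}$, and $(A_i)_{i\in I}$ is a non-empty, finite or countably infinite family of
events in $\mathcal{A}$.
\end{assumption}

\emph{Interpretation.} $P$ is the source distribution and $\cH$ represents the information
in the covariates. For a problem with $d+1$ classes, take $I=\{1,\ldots,d\}$ and let
$A_1,\ldots,A_d$ be all classes but one. The binary case is $d=1$. A real-valued label $Y$
is covered by the events $\{Y\le q\}$, $q\in\mathbb{Q}$. A compression of the covariates
is a sub-$\sigma$-algebra of $\cH$. The letter $\cG$ always denotes such a
sub-$\sigma$-algebra.

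\emph{Notation.} The posteriors with respect to $\cH$ and $\cG$ are written
\[
\eta=\bigl(P[A_i\,|\,\cH]\bigr)_{i\in I},\qquad
\eta^{\cG}=\bigl(P[A_i\,|\,\cG]\bigr)_{i\in I}=E_P[\eta\,|\,\cG],
\]
with versions taking values in $[0,1]^I$. Expectations of vectors are understood
componentwise. $|B|$ is the Lebesgue measure of a set $B$ and $\|\cdot\|$ is the Euclidean
norm.

\begin{definition}
Under Assumption~\ref{as:setting}, let $C^\ast(P,\cG)$ be the set of probability measures
$Q$ on $\mathcal{A}$ such that $Q|\cG\ll P|\cG$ and $\eta^{\cG}_i$ is a version of
$Q[A_i\,|\,\cG]$ for all $i\in I$.
\begin{itemize}
\item A \emph{target} is an element $Q$ of $C^\ast(P,\cH)$. Its \emph{weight} is the
density of $Q|\cH$ with respect to $P|\cH$.
\item $\cG$ \emph{inherits} covariate shift for a target $Q$ if $Q\in C^\ast(P,\cG)$.
\item $\cG$ is \emph{sufficient on} $H\in\cH$ if $\eta^{\cG}=\eta$ holds $P$-a.s.\ on $H$.
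It is \emph{sufficient} if it is sufficient on $\Omega$, and \emph{nowhere sufficient} if
$P[\eta^{\cG}=\eta]=0$.
\item A family of targets is \emph{decisive} if every $\cG$ that inherits covariate shift
for all its members is sufficient.
\end{itemize}
\end{definition}
In these terms, Theorem~1 of \cite{Tasche2022} says for $d=1$ that a sufficient $\cG$
inherits covariate shift for all targets, and that the family of all targets is decisive.

\subsection{More on Inheritance}

Part (i) of the next lemma is Lemma~1 of \cite{Tasche2022}, and part (ii) is the criterion
of \cite[Section~4]{Tasche2023}. We include the short proofs.

\begin{lemma}\label{le:basic}
Under Assumption~\ref{as:setting}, the following statements hold.
\begin{itemize}
\item[(i)] Every $\cH$-measurable $h\ge0$ with $E_P[h]=1$ is the weight of a target.
\item[(ii)] $\cG$ inherits covariate shift for a target with weight $h$ if and only if
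\begin{equation}\label{eq:crit}
E_P\bigl[h\,(\eta-\eta^{\cG})\,|\,\cG\bigr]=0.
\end{equation}
\item[(iii)] For $G\in\cH$ with $P[G]>0$, let $z=E_P[\eta\,|\,G]$ and
$\cH_G=\{M\in\cH: M\cap G\in\{\emptyset,G\}\}$. Then $\eta^{\cH_G}$ equals $z$ on $G$ and
$\eta$ off $G$, and $\cH_G$ inherits covariate shift for a target with weight $h$ if and
only if $E_P[\one_G\,h\,(\eta-z)]=0$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), put $Q[M]=E_P[h\one_M]$. Then
$Q[A_i\cap H]=E_P[h\one_H\eta_i]=E_Q[\one_H\eta_i]$ for $H\in\cH$.
For (ii), note that any target $Q$ with weight $h$ satisfies
$Q[A_i\cap G]-E_Q[\one_G\eta^{\cG}_i]=E_P[\one_G\,h\,(\eta_i-\eta_i^{\cG})]$ for $G\in\cG$.
Part (iii) follows from (ii), because $G$ is an atom of $\cH_G$ and $\cH_G$ coincides with
$\cH$ off $G$. \qed
\end{proof}

Two classical results will be used besides textbook measure theory and convexity.
\begin{itemize}
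\item \emph{Purification} (Dvoretzky et al.~\cite{DWW}). Let $\mu$ be an atomless finite
measure, $f$ an integrable function with values in $\R^n$, and
$\varphi_1,\ldots,\varphi_k\ge0$ measurable functions with sum at most $1$. Then there are
disjoint measurable sets $B_1,\ldots,B_k$ with $\int_{B_l}f\,d\mu=\int\varphi_l f\,d\mu$
for all $l$.
\item \emph{Location of means} (Ferguson \cite[Section~2.7]{Ferguson}). If a probability
measure on $\R^n$ has a finite mean, the mean belongs to the convex hull of every Borel set
of measure one. No closure has to be taken.
\end{itemize}

\section{Decisive Targets for Two Classes}
\label{se:Binary}

Finite decisive families are easy to find if there are finitely many classes. The next
example merely rewrites the `grouping loss' of the Brier score (Kull and Flach
\cite{Kull}), and we claim no novelty for it.

\begin{example}\label{ex:d}
Let $I=\{1,\ldots,d\}$, $0<\varepsilon<1$ and $h_i=1+\varepsilon\,(\eta_i-P[A_i])$. For
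every $\cG$,
\begin{equation}\label{eq:group}
E_P\bigl[h_i\,(\eta_i-\eta_i^{\cG})\,|\,\cG\bigr]
=\varepsilon\,E_P\bigl[(\eta_i-\eta_i^{\cG})^2\,|\,\cG\bigr].
\end{equation}
By Lemma~\ref{le:basic}, the $d$ targets with weights $h_1,\ldots,h_d$ form a decisive
family. \qed
\end{example}

For two classes, the finite decisive families can be described completely.

\begin{theorem}\label{th:binary}
Under Assumption~\ref{as:setting}, let $I=\{1\}$ and let $Q_1,\ldots,Q_m$ be targets with
weights $\bh=(h_1,\ldots,h_m)$. Consider the following statements.
\begin{itemize}
\item[(a)] The family $\{Q_1,\ldots,Q_m\}$ is decisive.
\item[(b)] For every $c\in\R$, there are disjoint convex Borel sets
$C_c^+,C_c^-\subset\R^m$ such that, $P$-a.s., $\bh\in C_c^+$ on $\{\eta>c\}$ and
$\bh\in C_c^-$ on $\{\eta\le c\}$.
\end{itemize}
Then (b) implies (a). If $P|\cH$ is atomless, (a) and (b) are equivalent. For $m=1$, (b)
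holds if and only if $\eta=f(h_1)$ $P$-a.s.\ for a monotone function $f$.
\end{theorem}
\begin{proof}
\emph{(b) implies (a).} Let $\Sigma$ be the Borel set of all $(x,y)\in[0,1]\times\R^m$ such
that, for every rational $c$, we have $y\in C_c^+$ if $x>c$ and $y\in C_c^-$ if $x\le c$.
Then $(\eta,\bh)\in\Sigma$ a.s. Assume that $\cG$ inherits covariate shift for all $Q_j$.
Let $\mu=\mu_\omega$ be a regular conditional distribution of $(\eta,\bh)$ given $\cG$, and
let $z=\eta^{\cG}(\omega)$. For almost all $\omega$, the measure $\mu$ has a finite mean,
$\mu(\Sigma)=1$, and by \eqref{eq:crit}
\[
\int(x-z)\,d\mu=0,\qquad\int(x-z)\,y\,d\mu=0.
\]
Fix such an $\omega$ and suppose $\mu(x\ne z)>0$. The measures $(x-z)^+d\mu$ and
$(x-z)^-d\mu$ have the same positive mass. After normalisation, they give $y$ the same mean
$\bar y$. By the result on the location of means, $\bar y$ is a convex combination of the
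$y$-components of finitely many points of $\Sigma\cap\{x>z\}$, and also of finitely many
points of $\Sigma\cap\{x<z\}$. Choose a rational $c$ strictly between the $x$-components of
the two groups. Then $\bar y\in C_c^+\cap C_c^-$, which is impossible. Hence
$\eta=\eta^{\cG}$ a.s.

\emph{(a) implies (b) if $P|\cH$ is atomless.} Fix $c$. Among the bounded $\cH$-measurable
non-negative random variables with expectation $1$, let $\mathcal{U}^-$ consist of those
vanishing off $\{\eta\le c\}$, and $\mathcal{U}^+$ of those vanishing off
$\{\eta\ge c+2\gamma\}$ for some $\gamma>0$. Both sets are convex. We claim that
\begin{equation}\label{eq:means}
E_P[u\,\bh]\ne E_P[v\,\bh]\qquad\text{for all }u\in\mathcal{U}^+,\ v\in\mathcal{U}^-.
\end{equation}
Suppose equality holds for some $u,v$. With the $\gamma$ belonging to $u$, put
$z=c+\gamma$ and $\varphi=\kappa\,(u+v)/|\eta-z|$, where $0/0=0$ and $\kappa>0$ is so small
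that $\varphi\le1$. Then
\[
E_P[\varphi\,(\eta-z)]=0,\qquad E_P[\varphi\,(\eta-z)\,\bh]=0,\qquad
E_P[\varphi\,|\eta-z|]=2\kappa.
\]
By purification, the same equations hold with $\one_G$ in place of $\varphi$ for some
$G\in\cH$. By Lemma~\ref{le:basic}~(iii), $\cH_G$ inherits covariate shift for all $Q_j$
without being sufficient. This contradicts (a) and proves \eqref{eq:means}.

We continue with the classical lexicographic separation argument. By induction on the
dimension of an affine subspace $L\subset\R^m$, we find disjoint convex Borel sets
$C^\pm\subset L$ which have the property in (b) on the event $\{\bh\in L\}$. Let $M^\pm$ be
the set of the means $E_P[u\,\bh]$ for which $u\in\mathcal{U}^\pm$ vanishes off
$\{\bh\in L\}$. These are convex subsets of $L$, and disjoint by \eqref{eq:means}. If $M^+$
is empty, then $\{\eta>c,\ \bh\in L\}$ is a null set and we take $C^+=\emptyset$, $C^-=L$.
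The case $M^-=\emptyset$ is symmetric. One of these cases occurs if $\dim L=0$. If neither
occurs, there is a non-constant affine function $\lambda$ on $L$ with $\lambda\ge0$ on
$M^+$ and $\lambda\le0$ on $M^-$. Choosing normalised indicators for $u$ shows that, a.s.\
on $\{\bh\in L\}$, we have $\lambda(\bh)\ge0$ where $\eta>c$ and $\lambda(\bh)\le0$ where
$\eta\le c$. Take the two sets provided by the induction hypothesis for $\{\lambda=0\}$ and
enlarge them by $\{\lambda>0\}$ and $\{\lambda<0\}$ respectively. They remain convex and
disjoint. The case $L=\R^m$ is (b).

\emph{The case $m=1$.} If $\eta=f(h_1)$ with $f$ monotone, the intervals $\{f>c\}$ and
$\{f\le c\}$ satisfy (b). Conversely, assume (b). If $P[\eta>c]$ is $1$ or $0$, we may take
$(C_c^+,C_c^-)$ to be $(\R,\emptyset)$ or $(\emptyset,\R)$ respectively. For any other $c$,
the interval $C_c^+$ lies entirely above or entirely below $C_c^-$. The side is the same
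for any two such values $c<c'$, since $C_c^+\cap C_{c'}^+$ and $C_c^-\cap C_{c'}^-$ are
non-empty. If it is `above', then
$f(y)=\sup\{c\in\mathbb{Q}: C_c^+\cap(-\infty,y]\ne\emptyset\}$ is non-decreasing and
$f(h_1)=\eta$ a.s. The other case is symmetric. \qed
\end{proof}

\begin{example}
Take the binormal model of \cite[Example~1]{Tasche2022}: $\cH=\sigma(X)$, and $X$ has
class-conditional distributions $\mathcal{N}(\mu,\sigma^2)$ and $\mathcal{N}(\nu,\sigma^2)$
with $\mu<\nu$. Then $\eta$ is a strictly monotone function of $X$. Consider a target under
which $X$ has distribution $\mathcal{N}(\tau,s^2)$, and write its weight as $w(X)$. If
$s\ne\sigma$, then $w$ has the same limit, $0$ or $\infty$, at both ends of the real line.
If $s=\sigma$, then
\[
1/w(x)=a\,e^{(\mu-\tau)x/\sigma^2}+b\,e^{(\nu-\tau)x/\sigma^2}\qquad\text{with }a,b>0.
\]
By Theorem~\ref{th:binary}, this target is decisive by itself if and only if $s=\sigma$ and
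$\tau\notin(\mu,\nu)$. \qed
\end{example}

\section{Two Targets and Statistical Sufficiency}
\label{se:Main}

For two classes, a weight that increases strictly with the posterior is decisive for two
reasons: It determines the posterior, and its sublevel sets are half-lines in the range of
the posterior. For more classes, we would need an injective real function on $[0,1]^I$
whose sublevel sets are half-spaces. The next proposition provides such a function after
the removal of a small set. It describes a moving hyperplane $\{x:\Lambda(t,x)=\xi\}$ that
passes over most points exactly once, and over these points one at a time. The use of ever
finer zigzags is borrowed from the construction of Besicovitch and Nikodym sets, see
Section~\ref{se:Discuss}.

\begin{proposition}\label{pr:sweep}
Let $\mathfrak{X}=[0,1]^I$ and $0<\delta<1/2$. There are a Borel map
$\widehat{x}:[0,1]\to\mathfrak{X}$ and a function
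\begin{equation}\label{eq:Lambda}
\Lambda(t,x)=t+\delta\sum_{n=1}^\infty a_n(x)\,S_n(t),\qquad t\in[0,1],\ x\in\mathfrak{X},
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] Each $a_n$ is an affine function of one coordinate of $x$, each $S_n$ is
continuous with $S_n(0)=S_n(1)=0$, and the series converges uniformly.
\item[(ii)] Let $\Gamma$ be the set of all $(x,\xi)\in\mathfrak{X}\times(0,1)$ for which
the equation $\Lambda(t,x)=\xi$ has exactly one solution $t=g(x,\xi)$ and this solution
satisfies $\widehat{x}(t)=x$. Then $\Gamma$ is a Borel set, $g$ is a Borel function on
$\Gamma$, and $|\{\xi:(x,\xi)\in\Gamma\}|\ge1-2\delta$ for every $x\in\mathfrak{X}$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Step 1: Construction.} Put $N_0=1$ and $N_{n+1}=2^{n+4}N_n$. The points $k/N_n$ in
$[0,1]$ form the grid of level $n$, and the open intervals between neighbouring grid points
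are the intervals of level $n$. For $n\ge1$, let
\[
r_n(t)=(-1)^{\lfloor N_nt\rfloor},\qquad S_n(t)=\int_0^t r_n(s)\,ds.
\]
Under Lebesgue measure on $[0,1]$, the $r_n$ are independent symmetric signs. We have
$0\le S_n\le1/N_n$, and $S_n$ vanishes on the grids of all levels below $n$.

Let $(i_j,q_j)_{j\ge1}$ be a sequence in $I\times(\mathbb{Q}\cap[0,1])$ which contains every
pair infinitely often. Choose integers $0=n_0<n_1<\ldots$ recursively as follows. With
$b_j=1+n_{j-1}$, take $n_j$ so large that a simple symmetric random walk started at $0$
stays above $-j\,b_j/\delta$ during its first $n_j-n_{j-1}$ steps with probability at most
$2^{-j}/b_j$. This is possible because the walk is a.s.\ unbounded below. Set
\[
a_n(x)=x_{i_j}-q_j\quad\text{for }n_{j-1}<n\le n_j,\qquad
W_j=\sum_{n=n_{j-1}+1}^{n_j}r_n.
\]
Since $|a_n|\le1$, property (i) holds. Define $\widehat{x}_i(t)$ as the supremum of the
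$q\in\mathbb{Q}\cap[0,1]$ such that $W_j(t)>0$ for all sufficiently large $j$ with
$(i_j,q_j)=(i,q)$, where $\sup\emptyset=0$. The map $\widehat{x}$ is Borel.

The function $\Lambda$ is jointly continuous, with $\Lambda(0,x)=0$ and $\Lambda(1,x)=1$.
For $\xi\in(0,1)$, the equation $\Lambda(t,x)=\xi$ therefore has a smallest and a largest
solution, and these are lower and upper semicontinuous in $(x,\xi)$ respectively. It
follows that $\Gamma$ and $g$ are Borel.

For the remainder of the proof, fix $x$ and omit it from the notation. Let $\Lambda_n$ be
the function obtained by stopping the series \eqref{eq:Lambda} after $n$ terms. It is the
piecewise linear interpolation of $\Lambda$ on the grid of level $n$. Its slope is
$v_n=1+\delta\sum_{k\le n}a_kr_k$, and
\begin{equation}\label{eq:tail}
|\Lambda-\Lambda_n|\le\rho_n:=2\delta/N_{n+1}.
\end{equation}

\emph{Step 2: Intervals with positive slopes cover most values.} The sequence $(v_n)$ is a
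martingale with $v_0=1$ and increments bounded by $\delta$. Let
$\tau=\inf\{n:v_n\le\delta\}$. Call an interval $J$ of level $n$ \emph{active} if $\tau>n$
on $J$. Its \emph{image} $\Lambda_n(J)$ is then an open interval of length $\int_Jv_n\,dt$.

If $J$ is active of level $n$, then $v_{n+1}\ge v_n-\delta>0$ on $J$. So $\Lambda_{n+1}$
increases strictly on the closure of $J$, and it agrees with $\Lambda_n$ at the end points.
The active intervals of level $n+1$ inside $J$ thus have disjoint images contained in the
image of $J$. Every active interval of level $n+1$ lies in an active interval of level $n$.
By induction, the images of the active intervals of level $n$ are disjoint subsets of
$(0,1)$, and their union $V_n$ decreases with $n$. Optional stopping gives
\[
|V_n|=\int_{\{\tau>n\}}v_n\,dt=1-\int_{\{\tau\le n\}}v_\tau\,dt\ge1-\delta.
\]
Let $B_n$ be the set of numbers at distance at most $\rho_n$ from one of the values of
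$\Lambda$ on the grid of level $n$. Then $|B_n|\le2\rho_n(N_n+1)\le\delta\,2^{-n-1}$. Hence
\[
V=\bigcap_{n\ge0}(V_n\setminus B_n)\qquad\text{satisfies}\qquad|V|\ge1-2\delta.
\]

\emph{Step 3: Every $\xi\in V$ is attained exactly once.} Let $J_n=(\alpha_n,\beta_n)$ be
the active interval of level $n$ whose image contains $\xi$. By Step~2, these intervals are
nested. We show by induction that
\begin{equation}\label{eq:once}
\Lambda<\xi\ \text{ on }[0,\alpha_n]\qquad\text{and}\qquad
\Lambda>\xi\ \text{ on }[\beta_n,1].
\end{equation}
This is clear for $n=0$. Let $n\ge1$, and let $s\le\alpha_n$ be a grid point of level $n$.
If $s\le\alpha_{n-1}$, then $\Lambda(s)<\xi$ by the induction hypothesis. Otherwise
$\Lambda(s)=\Lambda_n(s)\le\Lambda_n(\alpha_n)<\xi$, because $\Lambda_n$ increases on the
closure of $J_{n-1}$. As $\xi\notin B_n$, in both cases even $\Lambda_n(s)<\xi-\rho_n$. By
linear interpolation, $\Lambda_n<\xi-\rho_n$ on all of $[0,\alpha_n]$. Now \eqref{eq:tail}
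gives the first half of \eqref{eq:once}, and the second half is symmetric. Consequently,
all solutions of $\Lambda(t)=\xi$ lie in $\bigcap_nJ_n$. So there is exactly one solution
$t$, and $t\in J_n$ for all $n$.

\emph{Step 4: The solution determines $x$.} Consider an index $j$ for which
$a=x_{i_j}-q_j$ satisfies $|a|\ge1/j$. Let $F_j$ be the union of the images of those active
intervals of level $n_j$ on which $a\,W_j\le0$. On these intervals,
\[
v_{n_j}=v_{n_{j-1}}+\delta\,a\,W_j\le v_{n_{j-1}}\le b_j,
\]
whence $|F_j|\le b_j\,|\{\tau>n_j\}|$. On $\{\tau>n_j\}$ we have $v_n>0$ for $n\le n_j$, and
therefore
\[
\operatorname{sign}(a)\sum_{k=n_{j-1}+1}^nr_k>-\frac{b_j}{\delta\,|a|}\ge-\frac{j\,b_j}{\delta}
\qquad\text{for }n_{j-1}<n\le n_j.
\]
The choice of $n_j$ yields $|F_j|\le2^{-j}$. By the Borel--Cantelli lemma, almost every
$\xi\in V$ lies in only finitely many of the sets $F_j$. Take such a $\xi$ with its
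solution $t$, and take a pair $(i,q)$ with $q\ne x_i$. For all large $j$ with
$(i_j,q_j)=(i,q)$, we have $|x_i-q|\ge1/j$ and $\xi\notin F_j$. Since $t\in J_{n_j}$, this
means $(x_i-q)\,W_j(t)>0$. Thus $\widehat{x}(t)=x$, and $(x,\xi)\in\Gamma$ for almost all
$\xi\in V$. \qed
\end{proof}

We now turn to the limits of a single target. By Theorem~\ref{th:binary}, a well-chosen
target excludes every loss of information about a binary label. With one more class, the
opposite extreme occurs.

\begin{proposition}\label{pr:one}
Under Assumption~\ref{as:setting}, let $I=\{1,\ldots,d\}$ with $d\ge2$. Assume that the
distribution $\pi$ of $\eta$ under $P$ is equivalent to Lebesgue measure restricted to an
open set $U\subset\R^d$. Then for every target there is a nowhere sufficient $\cG$ which
inherits covariate shift for this target.
\end{proposition}
\begin{proof}
Let $h$ be the weight of the target and let $w:U\to\R$ be a Borel function with
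$w(\eta)=E_P[h\,|\,\sigma(\eta)]$. We identify affine functions $\lambda$ on $\R^d$ with
their coefficient vectors in $\R^{d+1}$. Denote by $\Theta$ the set of all $t\in\R$ for
which there is an affine $\lambda_t$ with $\|\lambda_t\|=1$ and
\begin{equation}\label{eq:sep}
(w-t)\,\lambda_t\ge0\qquad\text{a.e.\ on }U.
\end{equation}
By compactness of the unit sphere, $\Theta$ is closed. Call a Borel set $B\subset U$
\emph{balanced} if $\int_B(w(x)-t)\,(1,x)\,\pi(dx)=0$ for some $t\in\R$.

\emph{Step 1: Countably many disjoint balanced sets cover $\{w\notin\Theta\}$.}
Fix a countable base of the topology of $\R^{d+1}$. Let $O_1,O_2,\ldots$ be those preimages
of its members under $x\mapsto(x,w(x))$ that have positive measure. There is a Borel
partition $R_1,R_2,\ldots$ of $U$ with $\pi(R_n\cap O_l)>0$ for all $n,l$. Indeed,
enumerate the pairs $(n,l)$ as $(n(k),l(k))$, and choose $D_k\subset O_{l(k)}$ with
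$0<\pi(D_{k+1})\le\pi(D_k)/3$. The sets $D_k\setminus\bigcup_{j>k}D_j$ are disjoint and have
positive measure. Assign the $k$-th of them to $R_{n(k)}$ and the rest of $U$ to $R_1$.

Fix $n$ and a non-empty compact set $K\subset\R\setminus\Theta$. For $t\in K$, the convex
set
\[
M(t)=\Bigl\{\int\psi(x)\,(w(x)-t)\,(1,x)\,\pi(dx):\ \psi\text{ Borel},\
0\le\psi\le\one_{R_n}\Bigr\}
\]
has the support function $\lambda\mapsto\int_{R_n}((w-t)\lambda)^+d\pi$. If
$\|\lambda\|=1$, the set $\{(w-t)\lambda>0\}$ has positive measure, for otherwise
$-\lambda$ would satisfy \eqref{eq:sep}. Being the preimage of an open set under
$x\mapsto(x,w(x))$, it contains some $O_l$. So the support function is positive on the unit
sphere. It is also continuous in $(t,\lambda)$. By compactness, there is a $\kappa>0$ such
that, for all $t\in K$, the set $M(t)$ contains the closed ball of radius $\kappa$ around
$0$.

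Let $S\subset\{w\in K\}$ be a Borel set disjoint from $R_n$. Partition it into finitely
many Borel sets $S_l$ such that $|w-t_l|\le\kappa/\sqrt{d+1}$ on $S_l$ for some $t_l\in K$.
Then $z_l=\int_{S_l}(w-t_l)\,(1,x)\,d\pi$ has norm at most $\kappa\,\pi(S_l)$. Hence there
are Borel functions $0\le\psi_l\le\one_{R_n}$ with
\[
\int\pi(S_l)\,\psi_l\,(w-t_l)\,(1,x)\,d\pi=-z_l.
\]
The functions $\pi(S_l)\,\psi_l$ have sum at most $1$. Purification on $R_n$, applied to the
components of $(1,x)$ and $w(x)\,(1,x)$, replaces them by indicators of disjoint sets
$S_l'\subset R_n$. The sets $S_l\cup S_l'$ are disjoint and balanced. They cover $S$ and
lie in $S\cup R_n$.

If $\Theta=\R$, there is nothing to cover. Otherwise, let $K_2\subset K_3\subset\ldots$ be
non-empty compact sets with union $\R\setminus\Theta$. For $n=2,3,\ldots$, apply the
construction with $K=K_n$, and with $S$ the part of
$(R_1\cup\ldots\cup R_{n-1})\cap\{w\in K_n\}$ which has not yet been covered. No point of
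$R_n$ is used before stage $n$. So all the resulting balanced sets are disjoint, and they
cover $\{w\notin\Theta\}$.

\emph{Step 2: A Borel set $F\subset\{w\in\Theta\}$ on which $w$ is injective is a null
set.} Suppose $|F|>0$. Discard the countably many $x\in F$ with $\pi(w=w(x))>0$. By Lusin's
theorem, there are an open ball $D\subset U$ and a compact set $F'\subset F\cap D$ with
$|F'|>0$ on which $w$ is continuous. The inverse of $w|F'$ is then uniformly continuous.
Fix $0<\rho<\operatorname{dist}(F',\partial D)$ and let $r>0$.

Cover the compact set $w(F')$ by finitely many intervals $[s_k,t_k]$ with disjoint
interiors and end points in $w(F')$, so short that each $F'\cap\{s_k\le w\le t_k\}$ has
diameter at most $r$. (Intersect $w(F')$ with the closed intervals of a fine grid and take
convex hulls.) The end points belong to $\Theta$, and $w$ attains them only on null sets.
By \eqref{eq:sep}, the convex set
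\[
C_k=D\cap\{\lambda_{s_k}>0\}\cap\{\lambda_{t_k}<0\}
\]
equals $D\cap\{s_k<w<t_k\}$ up to a null set. With $F_k=F'\cap C_k\cap\{s_k<w<t_k\}$, we
thus have $\sum_k|C_k|\le|D|$ and $\sum_k|F_k|=|F'|$.

If $F_k$ is non-empty, pick $x\in F_k$. Since $d\ge2$, there is a unit vector $e$ along
which $\lambda_{s_k}$ is constant and $\lambda_{t_k}$ does not increase. Then
$p=x+\rho\,e\in C_k$. For $0\le\theta\le1/2$, the set $(1-\theta)F_k+\theta p$ is contained
in $C_k$, has measure at least $2^{-d}|F_k|$, and lies within distance $r$ of
$x+\theta\rho\,e$. The integer multiples $\theta$ of $3r/\rho$ in $[0,1/2]$ give at least
$\rho/(6r)$ disjoint sets of this kind. Summing over $k$, we obtain
$|F'|\le6\cdot2^d\,r\,|D|/\rho$. Letting $r\to0$ leads to a contradiction.

\emph{Step 3: Definition of $\cG$.} Let $B_1,B_2,\ldots$ be the balanced sets of Step~1, and
let $B_0\subset\{w\in\Theta\}$ be the rest of $U$. Let $\cG$ be generated by the events
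$\{\eta\in B_l\}$, $l\ge0$, and the random variable $w(\eta)\,\one_{B_0}(\eta)$. As
$\cG\subset\sigma(\eta)$, we may replace $h$ by $w(\eta)$ in \eqref{eq:crit}.

Let $l\ge1$ with $\pi(B_l)>0$. The event $\{\eta\in B_l\}$ is an atom of $\cG$, on which
$\eta^{\cG}$ equals a constant $z$. With the number $t$ that balances $B_l$,
\[
\int_{B_l}w\,(x-z)\,d\pi=\int_{B_l}(w-t)\,(x-z)\,d\pi+t\int_{B_l}(x-z)\,d\pi=0.
\]
So \eqref{eq:crit} holds on this atom, and $\eta\ne z$ a.s.\ because $\pi$ has no atoms.

On $\{\eta\in B_0\}$, equation \eqref{eq:crit} holds because $w(\eta)\,\one_{B_0}(\eta)$ is
$\cG$-measurable. On this event, $\eta^{\cG}=\zeta(w(\eta))$ for a Borel map $\zeta$. The
function $w$ is injective on $\{x\in B_0:\zeta(w(x))=x\}$, so this set is null by Step~2.
Altogether, $\cG$ inherits covariate shift and $P[\eta^{\cG}=\eta]=0$. \qed
\end{proof}

The assumption of Proposition~\ref{pr:one} is met, for instance, by $d+1$ classes with
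positive priors whose covariate distributions are normal, with a common non-singular
covariance matrix and affinely independent means.

The two propositions combine to give the main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:setting}, let $0<\varepsilon<1$.
\begin{itemize}
\item[(i)] There are an event $H\in\cH$ with $P[H]\ge1-\varepsilon$ and two targets
$Q_1,Q_2$, with weights between $1-\varepsilon$ and $1+\varepsilon$, such that for every
sub-$\sigma$-algebra $\cG\subset\cH$,
\[
\cG\text{ is sufficient on }H\qquad\Longleftrightarrow\qquad
\{Q_1,Q_2\}\subset C^\ast(P,\cG).
\]
\item[(ii)] Under the assumptions of Proposition~\ref{pr:one}, the number two is minimal:
For every target $Q$, there is a $\cG$ with $Q\in C^\ast(P,\cG)$ which is not sufficient on
any event of positive probability.
\end{itemize}
\end{theorem}
\begin{proof}
Part (ii) is Proposition~\ref{pr:one}. For (i), apply Proposition~\ref{pr:sweep} with
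$\delta=\varepsilon/2$. By Fubini's theorem,
$\int_0^1P[(\eta,\xi)\in\Gamma]\,d\xi\ge1-\varepsilon$. We can therefore fix a
$\xi\in(0,1)$ such that $H=\{(\eta,\xi)\in\Gamma\}$ has probability at least
$1-\varepsilon$. Put $T=g(\eta,\xi)$ on $H$ and $T=0$ off $H$. Since $\Lambda(\cdot,x)$ is
continuous with $\Lambda(0,x)<\xi<\Lambda(1,x)$, on $H$ it holds that
\begin{equation}\label{eq:oriented}
\eta=\widehat{x}(T)\qquad\text{and}\qquad
(T-t)\,\bigl(\xi-\Lambda(t,\eta)\bigr)>0\quad\text{for all }t\in[0,1]\setminus\{T\}.
\end{equation}
Let $Q_1$ and $Q_2$ be targets with the weights
\[
h_1=1+\varepsilon\,(\one_H-P[H]),\qquad h_2=1+\varepsilon\,(T-E_P[T]).
\]
By Lemma~\ref{le:basic}~(ii), and because $E_P[\eta-\eta^{\cG}\,|\,\cG]=0$, the inclusion
$\{Q_1,Q_2\}\subset C^\ast(P,\cG)$ is equivalent to
\begin{equation}\label{eq:two}
E_P\bigl[\one_H\,(\eta-\eta^{\cG})\,|\,\cG\bigr]=0\qquad\text{and}\qquad
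E_P\bigl[\one_H\,T\,(\eta-\eta^{\cG})\,|\,\cG\bigr]=0.
\end{equation}
Sufficiency on $H$ clearly implies \eqref{eq:two}.

Conversely, assume \eqref{eq:two}. Write $E_H$ for expectation under $P_H=P[\,\cdot\,|\,H]$,
and let $\overline{T}$ be a version of $E_H[T\,|\,\cG]$ with values in $[0,1]$. Then
\eqref{eq:two} reads $E_H[\eta\,|\,\cG]=\eta^{\cG}$ and
$E_H[T\,\eta\,|\,\cG]=\overline{T}\,\eta^{\cG}$. It follows that
\begin{equation}\label{eq:orth}
E_H\bigl[T-\overline{T}\,|\,\cG\bigr]=0\qquad\text{and}\qquad
E_H\bigl[(T-\overline{T})\,\eta\,|\,\cG\bigr]=0.
\end{equation}
By Proposition~\ref{pr:sweep}~(i), $\xi-\Lambda(\overline{T},\eta)$ is a uniformly
convergent series of terms which are affine in one coordinate of $\eta$, with bounded
$\cG$-measurable coefficients. Applying \eqref{eq:orth} term by term gives
\[
E_H\bigl[(T-\overline{T})\,\bigl(\xi-\Lambda(\overline{T},\eta)\bigr)\bigr]=0.
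\]
By \eqref{eq:oriented}, the integrand is positive on $H\cap\{T\ne\overline{T}\}$. Hence
$T=\overline{T}$ and $\eta=\widehat{x}(\overline{T})$ hold $P_H$-a.s. As
$\widehat{x}(\overline{T})$ is $\cG$-measurable, we conclude that
$\eta=E_H[\eta\,|\,\cG]=\eta^{\cG}$ holds $P_H$-a.s., i.e.\ $\cG$ is sufficient on $H$. \qed
\end{proof}

\section{Discussion of Theorem~\ref{th:main}}
\label{se:Discuss}

Neither the targets nor the event $H$ in Theorem~\ref{th:main}~(i) depend on $\cG$. Letting
$\varepsilon\to0$ recovers the necessity of sufficiency in Theorem~1 of \cite{Tasche2022},
whose original proof uses one target for each event of positive probability in $\cH$. For
class prior estimation, the theorem means that inheritance for $Q_1$ and $Q_2$ controls
the bias of `probabilistic classify and count' under \emph{every} target $Q$:
\[
\bigl|Q[A_i]-E_Q[\eta_i^{\cG}]\bigr|=\bigl|E_Q[\eta_i-\eta_i^{\cG}]\bigr|
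\le Q[\Omega\setminus H],\qquad i\in I.
\]
The two targets are built from the true posterior. The theorem is thus a statement about
the strength of invariance assumptions rather than a test procedure for finite samples.

If $P_H$ is taken as the source distribution, the posterior is still $\eta$. Inheritance
for the target with weight proportional to $1+T$ is then equivalent to \eqref{eq:orth}, and
the last part of the proof shows that this target is decisive. Hence every source
distribution is within total variation distance $\varepsilon$ of one for which a
\emph{single} target can replace the set of all targets, without an exceptional event and
for any number of classes. In particular, the assumption on $\pi$ in
Proposition~\ref{pr:one} cannot be weakened to the mere existence of a density.

What remains of the count of dimensions? For $I=\{1,\ldots,d\}$, call a family of targets
$Q_1,\ldots,Q_m$ with weights $\bh=(h_1,\ldots,h_m)$ \emph{stable} if there is a constant
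$L$ such that
\begin{equation}\label{eq:stable}
E_P\bigl[\|\eta-\eta^{\cG}\|^2\bigr]\le
L\sum_{j=1}^mE_P\Bigl[\bigl\|E_P[h_j\,(\eta-\eta^{\cG})\,|\,\cG]\bigr\|\Bigr]
\qquad\text{for all }\cG.
\end{equation}
The $j$-th summand is the mean distance, under $Q_j$, between the posteriors of $P$ and
$Q_j$ given $\cG$. Stable families are decisive.

\begin{proposition}\label{pr:stable}
Under Assumption~\ref{as:setting}, let $I=\{1,\ldots,d\}$ and assume that $\eta$ has a
Lebesgue density on $\R^d$. Then the smallest size of a stable family is $d$.
\end{proposition}
\begin{proof}
By \eqref{eq:group}, the family of Example~\ref{ex:d} is stable. Conversely, assume
\eqref{eq:stable}. Let $(x,y)$ and $(x',y')$ with $x\ne x'$ belong to the support of the
distribution of $(\eta,\bh)$. Since $P|\cH$ is atomless, for small $r>0$ there are two
disjoint events in $\cH$ of equal positive probability on which $(\eta,\bh)$ is within
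distance $r$ of $(x,y)$ and $(x',y')$ respectively. Let $G$ be their union. Apply
\eqref{eq:stable} to $\cH_G$, divide by $P[G]$ and let $r\to0$. This gives
\[
\tfrac14\,\|x-x'\|^2\le\tfrac14\,L\,\|x-x'\|\sum_{j=1}^m|y_j-y_j'|.
\]
On the support, $x$ is therefore a Lipschitz function of $y$. If $m<d$, then $\eta$ a.s.\
lies in a Lebesgue null set, contrary to the assumption. \qed
\end{proof}

The closest predecessor of Theorem~\ref{th:binary} is the weak learning condition of
Globus-Harris et al.~\cite{Globus}. Its qualitative form requires some weight to be
correlated with the posterior on every event of positive probability on which the posterior
is not constant. In our notation, this excludes the insufficient $\sigma$-algebras of the
form $\cH_G$. Theorem~\ref{th:binary} replaces a condition on all events by a geometric one
and covers all $\cG$. For more than two classes, the $\sigma$-algebras $\cH_G$ no longer
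settle the matter. Under the assumptions of Proposition~\ref{pr:one}, the weight $h_1$ of
Example~\ref{ex:d} is correlated with $\eta_1$ on every event of positive probability, and
yet it is not decisive.

Proposition~\ref{pr:sweep} has its roots in geometric measure theory. Nikodym
\cite{Nikodym} constructed a subset of full measure of the square each of whose points lies
on a line that meets the set nowhere else. Falconer \cite{Falconer} obtained such sets for
hyperplanes. Chang and Cs\"ornyei \cite{Chang} used iterated zigzags to construct
continuous motions that generate sets of this type. We need the additional order property
\eqref{eq:oriented}: At each time, the hyperplane has all earlier points on one side and
all later points on the other. This is the reason for the stopped martingale of slopes in
the proof. We are not aware of an earlier construction with this property. In the language
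of property elicitation (Steinwart et al.~\cite{Steinwart}), \eqref{eq:oriented} says that
$\Lambda-\xi$ is an oriented identification function for the injective scalar property
$g(\cdot,\xi)$ on the set $\{x:(x,\xi)\in\Gamma\}$.

\section{Conclusions}
\label{se:Conc}

The characterisation of sufficiency by inheritance of covariate shift needs very few
targets. For two classes one target is enough, and for atomless covariate distributions we
have determined all finite families that work. For any number of classes, two targets
characterise sufficiency outside an event of arbitrarily small probability, whereas in
general one target cannot force sufficiency anywhere.

Under the assumptions of Proposition~\ref{pr:one}, the smallest decisive family has at
least two and at most $d$ members, and hence exactly two in the case of three classes. For
four or more classes we have not determined this number. In particular, we do not know if
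the exceptional event in Theorem~\ref{th:main}~(i) can be removed. By
Proposition~\ref{pr:stable}, a decisive family with fewer than $d$ members would have to be
unstable.

\end{document}
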